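\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A One-Scalar Catalyst: Removing Training-Loss Barriers to Pruning in Mildly Overparameterized ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catalyst pruning extends a network with auxiliary activation parameters so that filters can be deleted without damage. We ask whether such an extension can protect the training loss along the entire path from the trained network to the pruned one. On $n$ samples, known guarantees of a barrier-free path between arbitrary networks need a layer of width at least $n$. We prove that one auxiliary scalar $D$, shared by all neurons through the activation $\mathrm{ReLU}(z)+Dz/(1+z^2)$, permits far smaller widths. Consider fully connected networks with $p$ outputs. For one hidden layer and inputs in general position in $\R^d$, width $3p\lceil n/d\rceil$ suffices. For deeper networks and distinct inputs, width $\sqrt{3pn}+3p+1$ in the last two hidden layers and width $2$ elsewhere suffice. Any two ReLU networks, such as a trained one and a pruned one, are then joined by a path that starts and ends at $D=0$ and has an arbitrarily small barrier for a given convex training loss. If their training outputs agree and avoid a null set, the outputs can be kept exactly constant. The paths may use large weights. For one hidden layer and one output we also prove two converses. The original linear catalyst can be unable to remove a single filter without damage at any width up to $(n-3d-4)/2$, for $d\ge2$. Below width $n/(2d+2)$, on inputs in general position, every semialgebraic extension that removes all these barriers must roughly double the number of parameters.
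\end{abstract}

\section{Introduction}

Regularization-based structured pruning has two stages. Training first moves the network to a point where some filters vanish, and these filters are then deleted. Jung and Lee \cite{catalyst} make the second stage lossless by working in an extended parameter space. Their activation is $\sigma(z)+(D-\overline D)z$, where the diagonal ``catalysts'' $D,\overline D$ are introduced before pruning and removed afterwards. They argue that a compression method should maintain performance during the first stage too. They observe damage there, and propose to reduce it by regularizing more gently for longer.

Whether this can work is a question about the loss landscape. If every path from the trained network to a narrower one crosses a loss barrier, then no regularizer or schedule that moves the weights continuously avoids the damage. Known results that exclude barriers between arbitrary networks require a layer with at least as many neurons as the number $n$ of samples \cite{venturi,nguyen19,nguyen21}. Shallow ReLU networks can indeed be trapped at width $n-2d+2$, where $d$ is the input dimension \cite{sharif}. Yet $O(n/d)$ neurons in one layer, or $O(\sqrt n)$ in each of two, are enough to fit scalar labels \cite{baum,bubeck,yun}. Between these two scales a network has redundant filters but may have no harmless way to shed them.

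We show that a catalyst closes this gap, provided that its linear term is replaced by a localized one. A single scalar for the whole network is enough. Our results are the following.
\begin{itemize}
\item Barrier-free pruning with one scalar: for $p$ outputs, inputs in general position and one hidden layer of width at least $3p\lceil n/d\rceil$, any two ReLU networks are joined in the extended space with an arbitrarily small barrier in a given convex training loss. Equal training outputs can be preserved exactly, unless they lie in a null set.
\item Any depth, with no assumption on the weights: the same holds for distinct inputs when the last two hidden layers have width at least $\sqrt{3pn}+3p+1$ and the others have width at least $2$.
\item Converses for one hidden layer and one output: the linear catalyst can fail at width $(n-3d-4)/2$ on an open set of datasets. At width $m\le n/(2d+2)$, on inputs in general position, any semialgebraic extension that removes the barriers of all convex losses needs at least $md-1$ auxiliary parameters.
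\end{itemize}

The proof turns the obstruction into a resource. A layer with many more weights than constraints can move at constant output until many samples sit on the kinks of its neurons. A catalyst localized at the kink gives a neuron independent control of exactly those samples. They then stop constraining the other neurons, which can move again.

\section{Related Works}

\subsection{Connectivity of sublevel sets}

Venturi et al.\ \cite{venturi} exclude spurious valleys in shallow networks of width $n$. Nguyen \cite{nguyen19,nguyen21} proves that sublevel sets are connected for pyramidal networks with leaky-ReLU-type activations and a first layer of width $n+1$. Sharifnassab et al.\ \cite{sharif} construct shallow ReLU networks of width $n-2d+2$ with no descent path to a global minimum. Freeman and Bruna \cite{freeman} and Baturin \cite{baturin} bound the barriers of regularized shallow networks by quantities that decay with the width.

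Other results restrict the endpoints. Kuditipudi et al.\ \cite{kuditipudi} assume dropout stability. The closest result to ours is that of Nguyen, Br\'echet and Mondelli \cite{nbm}, who connect solutions when the last two hidden layers have width of order $\sqrt n$. They assume that the intermediate features are generic and that part of the last hidden layer can already be removed at small cost. For pruning, this last assumption is the very thing to be proved. We dispense with both assumptions at the price of one scalar. Like \cite{kuditipudi,nbm}, we use the freedom to move a neuron whose outgoing weights vanish.

\subsection{Auxiliary extension of parameter space}

The scheme of extending the activation, moving, and contracting back comes from the Bypass and Catalyst algorithms \cite{bypass,catalyst}. Their linear term acts as a skip connection, which is known to remove spurious minima in a planar teacher--student model \cite{zimmermann}. Liang et al.\ \cite{liang} and Kawaguchi and Kaelbling \cite{kawaguchi} eliminate bad local minima by adding regularized exponential neurons. As \cite{kawaguchi} explains, the added parameters may then diverge while the original ones remain suboptimal, so these results do not supply a low-loss path between given networks.

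Our proof uses three older ideas. One is Baum's assignment of $d$ samples to each hyperplane \cite{baum}. Another is the polyhedral description of a ReLU layer with fixed activation pattern, as in \cite{pilanci}. The third is to alternate between moving to a vertex and dropping constraints, as in the Beck--Fiala theorem \cite{beck}.

\section{Theoretical Aspects}

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:ideal} describes the limiting model behind its proof. Section~\ref{sec:limits} gives the converses.

\subsection{Problem Formulation: Pruning along a Path}\label{sec:form}

Write $\sigma(z)=\max(z,0)$, $[n]=\{1,\dots,n\}$ and $\bar x=(x,1)$. Points $u_1,\dots,u_n\in\R^k$ are in \emph{general position} if any $k+1$ or fewer of the vectors $\bar u_i$ are linearly independent. Norms are Euclidean.

\begin{definition}
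Fix inputs $x_1,\dots,x_n\in\R^d$, hidden widths $m_1,\dots,m_L$ and an output dimension $p$. For a scalar $D$, let
\begin{equation}
\psi_D(z)=\sigma(z)+D\,\frac{z}{1+z^2}.
\end{equation}
For weights $\theta=(W^1,\dots,W^L,A,b)$, the training outputs $F(\theta,D)\in\R^{n\times p}$ are given by
\begin{equation}
h_i^0=x_i,\qquad h_i^\ell=\psi_D\bigl(W^\ell\bar h_i^{\ell-1}\bigr),\qquad F(\theta,D)_i=b+Ah_i^L .
\end{equation}
A \emph{filter} is a row of some $W^\ell$, including its bias. The points $(\theta,0)$ are the \emph{ReLU networks}.
\end{definition}

A ReLU network of the same depth and smaller widths is identified with a point $(\theta',0)$ by padding it with zeros. Pruning along a path means joining the trained network $(\theta,0)$ continuously to such a point.

\begin{definition}\label{def:width}
The \emph{width condition} holds in either of the following cases.
\begin{enumerate}
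\item[(a)] $L=1$, the inputs are in general position, and $m_1\ge 3p\lceil n/d\rceil$.
\item[(b)] $L\ge2$, the inputs are distinct, $m_1,\dots,m_{L-1}\ge2$, and $m_L\ge 3p\lceil n/(m_{L-1}-1)\rceil$.
\end{enumerate}
\end{definition}

The last inequality holds whenever $m_{L-1},m_L\ge\sqrt{3pn}+3p+1$.

\subsection{Lossless pruning with one scalar}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume the width condition. Let $\Omega\subseteq\R^{n\times p}$ be open and connected, let $F(\theta,0)\in\Omega$, and let $\mathcal C$ be the path component of $F^{-1}(\Omega)$ containing $(\theta,0)$. Then
\begin{enumerate}
\item[(1)] $\mathcal C$ contains every ReLU network whose outputs lie in $\Omega$;
\item[(2)] $F(\mathcal C)$ is dense in $\Omega$.
\end{enumerate}
\end{theorem}

Case (a) follows from Theorems~\ref{thm:ideal} and~\ref{thm:real} below. In case (b), the same scalar also puts the hidden features in general position, which lets us replace the earlier filters one at a time. The proof is in Appendix~\ref{app:main}.

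\begin{corollary}\label{cor:prune}
Assume the width condition. There is a null set $\Sigma\subseteq\R^{n\times p}$, depending only on the inputs and the architecture, such that the following holds for all ReLU networks $(\theta,0),(\theta',0)$, with outputs $Y,Y'$, and all $\epsilon>0$.
\begin{enumerate}
\item[(1)] For every convex $\mathcal L:\R^{n\times p}\to\R$, they are joined by a path on which $\mathcal L\circ F<\max\{\mathcal L(Y),\mathcal L(Y')\}+\epsilon$.
\item[(2)] If $Y=Y'$, they are joined by a path on which $\|F-Y\|<\epsilon$.
\item[(3)] If $Y=Y'\notin\Sigma$, they are joined by a path on which $F=Y$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The width condition concerns only the unpruned architecture. The target $\theta'$ may be arbitrarily narrow, and in particular it may be a smallest network that attains the required loss.

\begin{remark}\label{rem:backbone}
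Case (b) also applies on top of a moving feature extractor. Suppose the inputs $x_i(t)$ depend continuously on $t\in[0,1]$ and stay distinct. Then any ReLU networks at $t=0$ and $t=1$ with outputs in $\Omega$ are joined by a path in $(t,\theta,D)$ with outputs in $\Omega$. This is proved at the end of Appendix~\ref{app:main}.
\end{remark}

\subsection{Equation of the catalyzed layer}\label{sec:ideal}

Multiply a filter by $T>0$ and divide its outgoing weights by $T$. The effect is the same as keeping the weights and giving this filter the activation
\begin{equation}\label{eq:scale}
\psi_{D,T}(z)=\frac{\psi_D(Tz)}{T}=\sigma(z)+\frac{Dz}{1+T^2z^2}.
\end{equation}
We call $T$ the \emph{scale} of the filter. A continuous path of weights, scales and $D$ defines a continuous path of parameters $(\theta,D)$. At $D=0$ the scales do not affect the outputs. For $D>0$,
\begin{equation}\label{eq:bounds}
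|\psi_{D,T}(z)-\sigma(z)|\le\min\Bigl\{\frac{D}{2T},\ \frac{D}{T^2|z|}\Bigr\}.
\end{equation}

For large $D$, a filter of scale $D^2$ is almost a ReLU. A filter of scale $D^{2/3}$ is almost a ReLU away from $z=0$, but its graph is almost vertical at $z=0$. Each filter can thus switch the shared catalyst on or off by itself. This suggests the following limiting model.

\begin{definition}\label{def:ideal}
Let $u_1,\dots,u_n\in\R^k$ be in general position. An \emph{ideal network} of width $m$ consists of $b\in\R^p$ and, for $j\in[m]$, vectors $a_j\in\R^p$, $w_j\in\R^{k+1}$ and $\rho_j=(\rho_{ij})_i\in\R^n$, subject to
\begin{equation}\label{eq:compl}
\rho_{ij}\,(w_j\cdot\bar u_i)=0\qquad\text{for all }i,j.
\end{equation}
Its $i$th output is $b+\sum_j a_j\bigl(\sigma(w_j\cdot\bar u_i)+\rho_{ij}\bigr)$. A \emph{move} is a continuous path of ideal networks on which each filter is assigned one of two types:
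\begin{enumerate}
\item \emph{plain}, meaning that $\rho_j=0$ throughout;
\item \emph{pinned}, meaning that $w_j$ is constant and nonzero throughout.
\end{enumerate}
A \emph{chain} is a finite concatenation of moves.
\end{definition}

Equation~\eqref{eq:compl} resembles the constraint $DW=0$ of \cite{catalyst}. That constraint acts on whole filters, whereas \eqref{eq:compl} acts on pairs of a filter and a sample.

\begin{theorem}\label{thm:ideal}
Let $m\ge3p\lceil n/k\rceil$ and let $\Omega$ be open and connected. Any two ideal networks with $\rho=0$ and outputs in $\Omega$ are joined by a chain with outputs in $\Omega$.
\end{theorem}

\begin{theorem}\label{thm:real}
Let $\Omega$ be open, and let two ideal networks with $\rho=0$ be joined by a chain with outputs in $\Omega$. Let $u_i^D\to u_i$ as $D\to\infty$. Then for all sufficiently large $D$, the two one-hidden-layer networks with these weights and all scales $D^2$ are joined by a path at constant $D$ whose outputs on the inputs $u_i^D$ stay in $\Omega$.
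\end{theorem}

These are proved in Appendices~\ref{app:ideal} and~\ref{app:real}.

\subsection{Limits of catalysis}\label{sec:limits}

The shape of the catalyst matters. The next theorem adapts the idea of trapping filters at kinks, used in \cite{sharif}, to the activation of \cite{catalyst}. Here $D_j$ stands for the $j$th diagonal entry of their $D-\overline D$.

\begin{theorem}\label{thm:linear}
Let $L=p=1$, $d\ge2$ and $n\ge2m+3d+4$. There are a ReLU network of width $m$, a number $\epsilon>0$ and a nonempty open set of datasets in $(\R^d)^n$ with the following property. Give filter $j$ the activation $\sigma(z)+D_jz$, with $D_j$ trainable. On every path from this network whose outputs stay within $\epsilon$ of their initial values, every filter keeps a nonzero outgoing weight and a nonconstant preactivation.
\end{theorem}

This open set contains datasets in general position. On those, if $m>3\lceil n/d\rceil$, Lemma~\ref{lem:baum} gives a network of width $3\lceil n/d\rceil$ with the same outputs, and Corollary~\ref{cor:prune} reaches it within any tolerance. For $n\gg d\gg1$, one scalar thus allows pruning from width about $n/2$ to about $3n/d$, where $m$ linear catalysts allow none.

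The order of the width cannot be improved by a different small extension. Recall that a map is \emph{semialgebraic} if its graph is a finite Boolean combination of sets defined by polynomial inequalities. The map $F$ is an example.

\begin{theorem}\label{thm:count}
Let $L=p=1$, let the width be $m$, and let the inputs be in general position. Let $G:\R^q\to\R^n$ be continuous and semialgebraic, and let $\iota$ satisfy $G(\iota(\theta))=F(\theta,0)$ for all $\theta$. Suppose that Corollary~\ref{cor:prune}(1) holds for $G$, with endpoints $\iota(\theta),\iota(\theta')$, for all $\theta,\theta',\mathcal L,\epsilon$. Then
\[
q\ge\min\{n,\ 2m(d+1)\}.
\]
\end{theorem}

The original network has $m(d+2)+1$ parameters. The number of auxiliary parameters needed is therefore at least $md-1$ for $m\le n/(2d+2)$, and at most one for $m\ge3\lceil n/d\rceil$. The two theorems are proved in Appendices~\ref{app:linear} and~\ref{app:count}.

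At any depth, Theorem~\ref{thm:main}(2) with $\Omega=\R^{n\times p}$ forces at least $np$ parameters, since semialgebraic images and closures do not raise dimension. For $L$ layers of equal width $m\ge\max\{d,p\}$, that conclusion thus requires $m$ to be at least of order $\sqrt{np/L}$.

\section{Pruning Algorithm}

We summarize the path constructed for one hidden layer. Let $r=p\lceil n/d\rceil$.
\begin{enumerate}
\item \emph{Extend.} Raise the scales of all filters, and then raise $D$.
\item \emph{Regularize and pin.} Move the plain filters, at constant output, to a vertex of the polyhedron \eqref{eq:poly}. One filter then has more than $d/2$ still-constrained samples on its kink. Pin it by lowering its scale, and repeat until at most $d$ samples are constrained.
\item \emph{Transfer.} Use the filters that remain plain to build a set of $r$ pinned filters that controls all outputs.
\item \emph{Contract.} Apply steps 1--3 to the target network, join the two results, and follow the second path backwards. This returns $D$ to zero.
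\end{enumerate}
Step 2 solves at most $2r$ linear programs for each endpoint. The vertex can be chosen to minimize the sum of $|w_j\cdot\bar x_i|$ over plain filters and constrained samples, which is linear on the polyhedron. The natural regularizer here is thus an $L_1$ penalty on preactivations.

\section{Discussion}

Our results concern the existence of paths and the outputs on the training set. The intermediate networks memorize samples, their weights and $D$ may be very large, and we claim nothing about their test error or about whether gradient descent finds them. The theorem joins networks with $D=0$. It does not exclude other components of an extended sublevel set that contain no such network.

Two questions remain open. First, we do not know whether the null set $\Sigma$ is needed. It may contain the outputs of networks too narrow to interpolate, and for those we obtain only an arbitrarily small tolerance. Second, condition (b) counts only the weights between the last two hidden layers. We do not know whether a condition on the total number of weights suffices when the depth grows.

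\section{Conclusion}

Under the width condition, one temporary scalar in the activation removes every barrier of a convex training loss between a ReLU network and its pruned versions. The required width is of order $n/d$ for one hidden layer and $\sqrt n$ for more, when the number of outputs is fixed. In the shallow scalar case, a linear catalyst cannot achieve this, and no small semialgebraic extension achieves it at a smaller order of width.

\appendix

\section{Proof of Theorem~\ref{thm:ideal}}\label{app:ideal}

Put $r=p\lceil n/k\rceil$, so that $m\ge3r$ and $np\le rk$.

\paragraph{Compensation.} Let $P$ be a set of filters with $w_j\ne0$, whose weights $(a_j,w_j)$ are kept fixed. Define
\[
V_i(P)=\operatorname{span}\{a_j: j\in P,\ w_j\cdot\bar u_i=0\}\subseteq\R^p .
\]
On the space of $(\rho_j)_{j\in P}$ satisfying \eqref{eq:compl}, the linear map $\rho\mapsto(\sum_{j\in P}a_j\rho_{ij})_i$ is onto $\prod_iV_i(P)$, so it has a linear right inverse. Consider a move of $b$ and the filters outside $P$ during which the change of the $i$th output lies in $V_i(P)$ for every $i$. By pinning $P$ and applying the right inverse, we can perform this move at constant output. We say that $P$ \emph{compensates} it.

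Call $P$ a \emph{cover} if $V_i(P)=\R^p$ for all $i$. A cover compensates every move of the other parameters, and it can steer the outputs along any continuous path.

Covers of size $r$ exist. Partition $[n]$ into $\lceil n/k\rceil$ blocks of size at most $k$. Assign to each block $p$ nonzero filters that vanish on it and whose outgoing weights form a basis of $\R^p$. We call such a cover a \emph{table}.

Steps 1--3 bring either endpoint to a network that contains a table.

\paragraph{Step 1: pinning filters at vertices.} Since $\Omega$ is open, a short move makes any $p$ of the vectors $a_j$ linearly independent. Then
\begin{equation}\label{eq:dim}
\dim V_i(P)=\min\bigl\{p,\ |\{j\in P:w_j\cdot\bar u_i=0\}|\bigr\}.
\end{equation}
We grow a set $P$ of pinned filters, starting from $P=\emptyset$. The filters in $Q=[m]\setminus P$ are plain. Put
\[
I=\{i:V_i(P)\ne\R^p\},\qquad N=\sum_i\bigl(p-\dim V_i(P)\bigr).
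\]
We maintain the invariant
\begin{equation}\label{eq:inv}
|Q|\ge r+2N/k .
\end{equation}
It holds initially, because $|Q|\ge3r$ and $N=np\le rk$.

Suppose that $|I|\ge k+1$. For $i\in I$ and $j\in Q$, choose $s_{ij}\in\{\pm1\}$ with $s_{ij}\,w_j\cdot\bar u_i\ge0$. Let $K$ be the polyhedron of all $(w'_j)_{j\in Q}$ such that
\begin{equation}\label{eq:poly}
\begin{aligned}
s_{ij}\,w'_j\cdot\bar u_i&\ge0 &&(i\in I,\ j\in Q),\\
\sum_{j\in Q:\,s_{ij}=1}a_j\,\bigl((w'_j-w_j)\cdot\bar u_i\bigr)&\in V_i(P) &&(i\in I).
\end{aligned}
\end{equation}
The second line consists of $N$ affine equations. The polyhedron contains the current weights. It contains no line, because the vectors $\bar u_i$ with $i\in I$ span $\R^{k+1}$. Hence it has a vertex.

Move along the segment to this vertex. For $i\in I$, the change of the $i$th output is the sum in \eqref{eq:poly}, so it lies in $V_i(P)$. For $i\notin I$ we have $V_i(P)=\R^p$. Thus $P$ compensates the move.

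At the vertex, at least $|Q|(k+1)-N$ of the inequalities are tight. By \eqref{eq:inv}, some filter $j\in Q$ therefore vanishes on at least
\[
k+1-N/|Q|>k/2
\]
points of $I$. If this filter is zero, move it to a nonzero vector that vanishes on $k$ points of $I$ and is short enough to keep the outputs in $\Omega$. In either case, add $j$ to $P$. By \eqref{eq:dim}, $N$ decreases by more than $k/2$, while $|Q|$ decreases by one. So \eqref{eq:inv} is preserved.

Since initially $N\le rk$, we reach $|I|\le k$ after at most $2r$ rounds.

\paragraph{Step 2: freeing $p$ filters.} Now $|Q|\ge r$ by \eqref{eq:inv}. Also $|Q|\ge2p$: if $n>k$ then $r\ge2p$, and if $n\le k$ then no round was run and $|Q|\ge3p$. Choose disjoint sets $Q_1,Q_2\subseteq Q$ of size $p$. The vectors $a_j$ with $j\in Q_1$ form a basis, so there are numbers $c_{ij}$ with
\[
\sum_{j\in Q_2}a_j\,\sigma(w_j\cdot\bar u_i)=\sum_{j\in Q_1}c_{ij}a_j\qquad(i\in I).
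\]
Choose $M\ge0$ with $|c_{ij}|\le M$ for all $i,j$.

The vectors $\bar u_i$ with $i\in I$ are linearly independent. We can therefore prescribe the preactivations $z_{ij}=w_j\cdot\bar u_i$, for $i\in I$ and $j\in Q_1$, along any continuous path. Perform the following moves.
\begin{enumerate}
\item Raise every negative $z_{ij}$ to zero.
\item For $t$ from $0$ to $1$, add $tM$ to every $z_{ij}$ and subtract $tM\sum_{j\in Q_1}a_j$ from $b$.
\item For $t$ from $0$ to $1$, add $tc_{ij}$ to $z_{ij}$ and multiply each $a_j$ with $j\in Q_2$ by $1-t$.
\end{enumerate}
All $z_{ij}$ are nonnegative during the last two moves, so none of the three changes the outputs on $I$. The set $P$ compensates them outside $I$. At the end, $a_j=0$ for $j\in Q_2$.

\paragraph{Step 3: building a table.} Choose the partition into blocks so that the first block contains $I$. The filters in $Q_2$ do not affect the outputs, so we can move them to nonzero vectors that vanish on the first block. Then give them linearly independent outgoing weights, small enough to keep the outputs in $\Omega$.

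Now $P\cup Q_2$ is a cover. With its compensation, move $r-p$ filters of $Q\setminus Q_2$ so that together with $Q_2$ they form a table. With the compensation of this table, shrink $\rho_j$ to zero for all $j\in P$. All filters outside the table are now plain.

\paragraph{Step 4: joining two tables.} Let $S_0$ and $S_1$ be the index sets of the tables obtained from the two endpoints. Since $m\ge3r$, there is a set $S$ of $r$ indices disjoint from both. Fix weights that make $S$ a table.

In each of the two networks, move the filters of $S$ to these weights, compensating with $S_0$ or $S_1$. Then, compensating with $S$, shrink $\rho_j$ to zero for all $j\notin S$. Still compensating with $S$, shrink $b$ and all $(a_j,w_j)$ with $j\notin S$ to zero.

The two networks now differ only in $(\rho_j)_{j\in S}$. An open connected set is path connected, so $S$ can steer the outputs of the first network to those of the second within $\Omega$. Finally, join the two values of $\rho$ by a segment. The outputs are affine in $\rho$, so they are constant on this segment. \qed

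\section{Proof of Theorem~\ref{thm:real}}\label{app:real}

The chain is compact, so its parameters are bounded. All terms $o(1)$ below refer to $D\to\infty$ and are uniform along the chain. We keep $b$ and the $a_j$ as in the chain, and realize each filter $j$ so that its activation at $u_i^D$ is
\begin{equation}\label{eq:goal}
\sigma(w_j\cdot\bar u_i)+\rho_{ij}+o(1).
\end{equation}

\paragraph{Plain filters.} Use the weight $w_j$ and the scale $D^2$. By \eqref{eq:bounds}, the activation function is within $1/(2D)$ of $\sigma$. Since $u_i^D\to u_i$, this gives \eqref{eq:goal}.

\paragraph{Pinned filters.} Let $H=\{i:w_j\cdot\bar u_i=0\}$. Since $w_j\ne0$, general position shows that $|H|\le k$ and that the vectors $\bar u_i$ with $i\in H$ are independent. Let $U_D$ be the matrix with rows $\bar u_i^D$, $i\in H$. For large $D$, its right inverse $U_D^+=U_D^\top(U_DU_D^\top)^{-1}$ exists and is bounded. Use the scale $T=D^{2/3}$ and the weight
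\[
\hat w_j=w_j+U_D^+\bigl(D^{-1}(\rho_{ij})_{i\in H}-U_Dw_j\bigr),
\]
with $\hat w_j=w_j$ if $H$ is empty. This weight depends continuously on $\rho_j$. Since $U_Dw_j\to0$, we have $\hat w_j=w_j+o(1)$.

For $i\in H$ the preactivation is exactly $\rho_{ij}/D$. By \eqref{eq:scale}, the activation is
\[
\sigma(\rho_{ij}/D)+\frac{\rho_{ij}}{1+D^{-2/3}\rho_{ij}^2}=\rho_{ij}+o(1).
\]
For $i\notin H$ we have $\rho_{ij}=0$, and the preactivation is $w_j\cdot\bar u_i+o(1)$. Its absolute value is at least some $c>0$ independent of large $D$. By \eqref{eq:bounds}, the catalyst term is at most $D^{-1/3}/c$, and this bound holds for every scale $T\ge D^{2/3}$. This proves \eqref{eq:goal}.

\paragraph{Changes of type.} If a filter has the same type in two consecutive moves, its two realizations agree at the junction. Otherwise $\rho_j=0$ and $w_j\ne0$ there. We regard all filters as plain just before and just after the chain.

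To change a filter from plain to pinned, first move $w_j$ along the segment to $\hat w_j$ at scale $D^2$. This changes its activations by $o(1)$. Then lower its scale from $D^2$ to $D^{2/3}$. During this second stage, the preactivations on $H$ are exactly zero, and hence so are the activations. Outside $H$ the bound $D^{-1/3}/c$ applies. Thus \eqref{eq:goal} holds throughout. The opposite change of type uses the reverse path.

We have built a continuous path whose outputs are within $o(1)$ of the outputs of the chain. The latter form a compact subset of the open set $\Omega$, so the path has outputs in $\Omega$ for all large $D$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{One hidden layer}

We need the following version of Baum's construction \cite{baum,bubeck}.

\begin{lemma}\label{lem:baum}
If $u_1,\dots,u_n\in\R^k$ are in general position, then every $Y\in\R^{n\times p}$ is the output of a ReLU network with one hidden layer of width $3p\lceil n/k\rceil$.
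\end{lemma}

\begin{proof}
Treat each output coordinate separately. Using the output bias, we may assume that its targets $y_i$ lie in $[0,M]$ for some $M>0$. Split the points into $\lceil n/k\rceil$ blocks of size at most $k$. For a block $B$, general position gives a vector $w$ that vanishes on $B$ and on no other point, and a vector $v$ with $v\cdot\bar u_i=M-y_i$ for $i\in B$. Three ReLU neurons compute
\[
\sigma(z+M)-2\sigma(z)+\sigma(z-M)=\max\{M-|z|,0\}.
\]
With $z=(v+tw)\cdot\bar u_i$ and $t$ large, this equals $y_i$ on $B$ and zero elsewhere. Sum over the blocks.
\end{proof}

Assume case (a), and let $(\theta,0)$ and $(\theta',0)$ have outputs in $\Omega$. In each network, raise all scales to $D^2$ while the catalyst is zero, and then raise the catalyst to $D$. By \eqref{eq:bounds}, the activations change by at most $1/(2D)$, so the outputs stay in $\Omega$ for large $D$. Theorems~\ref{thm:ideal} and~\ref{thm:real}, with $u_i^D=u_i=x_i$, join the two results. This proves (1). Lemma~\ref{lem:baum} and (1) give $F(\mathcal C)=\Omega$, which proves (2).

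\subsection{The limiting deep network}

Assume case (b). For $\eta\ge0$ and $z\neq0$, let
\[
\phi_\eta(z)=\sigma(z)+\eta/z .
\]
Let $G_\eta(\vartheta)$ be the training outputs of the network with weights $\vartheta$, activation $\phi_\eta$ in layers $1,\dots,L-1$, and activation $\sigma$ in layer $L$. We regard it as defined when no preactivation in layers $1,\dots,L-1$ vanishes. This is an open condition on $(\eta,\vartheta)$, and $G$ is continuous where it is defined.

Let $(\theta,0)$ and $(\theta',0)$ have outputs in $\Omega$. By perturbing their biases slightly, layer by layer, we may assume that $G_0(\theta)$ and $G_0(\theta')$ are defined. Fix $\eta>0$ so small that $G_{s\eta}(\theta)$ and $G_{s\eta}(\theta')$ are defined and lie in $\Omega$ for all $s\in[0,1]$.

Call $\vartheta$ \emph{admissible} if $G_\eta(\vartheta)$ is defined and lies in $\Omega$. Below, the features of $\vartheta$ are those of the network $G_\eta$. Let $[\vartheta]_D$ be the extended network with weights $\vartheta$, catalyst $D$, scale $\sqrt{D/\eta}$ in layers $1,\dots,L-1$, and scale $D^2$ in layer $L$. By \eqref{eq:scale}, its activation in the earlier layers is
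\begin{equation}\label{eq:lower}
\sigma(z)+\frac{\eta z}{\eta/D+z^2}.
\end{equation}
As $D\to\infty$, this converges to $\phi_\eta$ uniformly on compact subsets of $\R\setminus\{0\}$. The activation in layer $L$ converges uniformly to $\sigma$. By induction over the layers, the features and outputs of $[\vartheta]_D$ converge to those of $G_\eta(\vartheta)$, uniformly on compact sets of admissible $\vartheta$.

If we keep these scales but use the catalyst value $sD$, the second term of \eqref{eq:lower} is multiplied by $s$. For the weights $\theta$, the same induction shows that the outputs converge to $G_{s\eta}(\theta)$ uniformly in $s\in[0,1]$. At $s=0$ the scales can be changed freely. Hence, for all large $D$,
\begin{equation}\label{eq:ends}
(\theta,0)\text{ is joined to }[\theta]_D\text{, and }(\theta',0)\text{ to }[\theta']_D\text{, within }F^{-1}(\Omega).
\end{equation}

For admissible weights, write $\vartheta\sim\vartheta'$ if $[\vartheta]_D$ and $[\vartheta']_D$ are joined within $F^{-1}(\Omega)$ for all large $D$. This is an equivalence relation. It holds in the following three situations.
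\begin{enumerate}
\item[(i)] $\vartheta'$ is sufficiently close to $\vartheta$. The segment between them is then admissible, and uniform convergence applies.
\item[(ii)] They differ only in one filter, whose outgoing weights are zero. Moving that filter does not change the outputs of $[\vartheta]_D$.
\item[(iii)] They agree in layers $1,\dots,L-1$, and the features of layer $L-1$ are in general position. Apply Theorems~\ref{thm:ideal} and~\ref{thm:real} with $k=m_{L-1}$. Here $u_i$ are these features and $u_i^D$ are the corresponding features of $[\vartheta]_D$.
\end{enumerate}

\subsection{Generic layers}

Let $v_1,\dots,v_n$ be distinct points of a Euclidean space. Call filters $w_1,\dots,w_t$ \emph{generic} for these points if no $w_j\cdot\bar v_i$ vanishes and, for every nonempty $J\subseteq[t]$, the $n$ points $(\phi_\eta(w_j\cdot\bar v_i))_{j\in J}$ are in general position in $\R^{|J|}$. In particular, these $n$ points are distinct.

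\begin{lemma}\label{lem:generic}
Generic tuples of filters are dense.
\end{lemma}

\begin{proof}
Form the $n\times(t+1)$ matrix whose first column consists of ones and whose other columns are $(\phi_\eta(w_j\cdot\bar v_i))_i$. It suffices to make every square submatrix that meets the first column invertible. We choose the filters one at a time.

Expand such a determinant along the newest column, with filter $w$. The result is $\sum_i\lambda_i\phi_\eta(w\cdot\bar v_i)$, where $\lambda\ne0$ by the earlier choices. On each open cell cut out by the hyperplanes $w\cdot\bar v_i=0$, this is a linear function of $w$ plus
\[
\eta\sum_i\frac{\lambda_i}{w\cdot\bar v_i}.
\]
The vectors $\bar v_i$ are pairwise nonproportional, so this rational function has a pole, which the linear term cannot cancel. The determinant is therefore nonzero on an open dense subset of each cell. There are finitely many determinants, so $w$ can be chosen arbitrarily close to any given vector.
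\end{proof}

\begin{lemma}\label{lem:complete}
Let $1\le\ell\le L-1$. Suppose that layers $1,\dots,\ell$ are given with no vanishing preactivation, that the inputs to layer $\ell$ are distinct, and that layer $\ell$ is generic for them. For every $j\in[m_\ell]$ and $Y\in\Omega$, the remaining weights can be chosen so that $G_\eta=Y$ and filter $j$ of layer $\ell$ has zero outgoing weights.
\end{lemma}

\begin{proof}
The other $m_\ell-1\ge1$ filters give features in general position. If $\ell<L-1$, use Lemma~\ref{lem:generic} to choose generic layers $\ell+1,\dots,L-1$ on top of these features. In either case, layer $L$ has available features in general position, in dimension at least $m_{L-1}-1$. Apply Lemma~\ref{lem:baum}, and set the unused neurons of layer $L$ to zero.
\end{proof}

\subsection{Induction over the layers}

We prove the following claim for $\ell=L-1,\dots,1$.

\medskip\noindent\emph{Claim $C_\ell$. If admissible $\vartheta,\vartheta'$ agree in all layers before $\ell$, and their common inputs to layer $\ell$ are distinct, then $\vartheta\sim\vartheta'$.}
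\medskip

Fix the common layers before $\ell$. We first note the following fact.
\begin{enumerate}
\item[($*$)] Two admissible extensions of these layers that share a generic layer $\ell$ are equivalent.
\end{enumerate}
For $\ell=L-1$ this is (iii). For smaller $\ell$ it follows from $C_{\ell+1}$, because a generic layer produces distinct features.

By (i) and Lemma~\ref{lem:generic}, we may assume that the $2m_\ell$ filters of $\vartheta$ and $\vartheta'$ in layer $\ell$ together form a generic tuple. Let $W^{(j)}$ be the layer that takes its first $j$ filters from $\vartheta'$ and the others from $\vartheta$. Every $W^{(j)}$ is generic.

For $j\in[m_\ell]$, Lemma~\ref{lem:complete} gives admissible weights $\xi_j$ whose layer $\ell$ is $W^{(j-1)}$ and in which filter $j$ has zero outgoing weights. Replacing this filter by that of $\vartheta'$ gives admissible weights $\xi'_j$ whose layer $\ell$ is $W^{(j)}$. Using ($*$) and (ii) alternately, we obtain
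\[
\vartheta\sim\xi_1\sim\xi_1'\sim\xi_2\sim\xi_2'\sim\dots\sim\xi'_{m_\ell}\sim\vartheta' .
\]
This proves $C_\ell$.

The inputs are distinct, so $C_1$ says that all admissible weights are equivalent. In particular $\theta\sim\theta'$, and \eqref{eq:ends} proves (1).

For (2), let $Y\in\Omega$. Lemmas~\ref{lem:generic} and~\ref{lem:complete} give an admissible $\vartheta$ with $G_\eta(\vartheta)=Y$. Since $\vartheta\sim\theta$, the network $[\vartheta]_D$ lies in $\mathcal C$ for all large $D$, and its outputs tend to $Y$. \qed

\begin{proof}[Proof of Remark~\ref{rem:backbone}]
Choose $\eta$ for the two endpoints as above, and define admissibility and $\sim$ for pairs $(t,\vartheta)$. Property (i) holds for joint perturbations of $t$ and $\vartheta$, with the same proof. For each $t$, admissible pairs exist by Lemmas~\ref{lem:generic} and~\ref{lem:complete}, and they lie in one class by $C_1$. By (i), this class is locally constant in $t$, and hence constant on $[0,1]$. Now apply \eqref{eq:ends} at the two endpoints.
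\end{proof}

\section{Proof of Corollary~\ref{cor:prune}}\label{app:cor}

For (1), apply Theorem~\ref{thm:main} to the open convex set
\[
\Omega=\bigl\{Z:\mathcal L(Z)<\max\{\mathcal L(Y),\mathcal L(Y')\}+\epsilon\bigr\}.
\]
For (2), apply it to the open ball of radius $\epsilon$ around $Y$.

For (3) we use Hardt's triviality theorem \cite{hardt}; see also \cite[Theorem 9.3.2]{bcr}. It states that the target of a continuous semialgebraic map $F$ has a finite partition into semialgebraic sets $B$ with the following property. For each $B$ there are a semialgebraic set $E_B$ and a homeomorphism $h:F^{-1}(B)\to B\times E_B$ whose first component is $F$.

Let $\Sigma$ be the union of the boundaries of these sets. The boundary of a semialgebraic subset of $\R^{n\times p}$ has dimension less than $np$, so $\Sigma$ is null. If $Y\notin\Sigma$, some open ball around $Y$ lies in a single set $B$. By (2), the two networks are joined by a path $\gamma$ in $F^{-1}(B)$. Write $h(\gamma(t))=(F(\gamma(t)),e(t))$. Then $t\mapsto h^{-1}(Y,e(t))$ has the same endpoints as $\gamma$, and $F=Y$ along it. \qed

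\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Take $b=0$, $a_j=1$ and $w_j^0\cdot\bar x=x^{(1)}-2j\,x^{(2)}$ for $j\in[m]$. Define a reference dataset from four groups of points:
\begin{enumerate}
\item $d+1$ affinely independent points near $(-1,0,\dots,0)$, on which all filters are negative;
\item $d+1$ affinely independent points near $(1,0,\dots,0)$, on which all filters are positive;
\item $d-1$ affinely independent points with $x^{(1)}=x^{(2)}=0$;
\item the points $(t,1,0,\dots,0)$ for $t=0,1,\dots,2m+2$.
\end{enumerate}
These are $2m+3d+4$ points. Choose any remaining points arbitrarily. For a dataset $X$ and filters $v=(v_1,\dots,v_m)$, put $g_X(v)=(\sum_j\sigma(v_j\cdot\bar x_i))_i$.

Choose $\delta\in(0,1)$ so that $\|v-w^0\|\le\delta$ has two consequences. First, the signs on groups 1 and 2 are unchanged. Second, on the line containing group 4, filter $v_j$ equals $\alpha_j(t-t_j)$ with $\alpha_j>0$ and $|t_j-2j|<1$.

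\paragraph{Rigidity.} Suppose that $\|v-w^0\|\le\delta$ and that, on the reference dataset, $g_X(v)-g_X(w^0)$ is the restriction of an affine function. We show that $v=w^0$.

Group 1 shows that the affine function is zero. Group 2 then gives $\sum_jv_j=\sum_jw_j^0$. At a point $x$ of group 3 we thus have both $\sum_j\sigma(v_j\cdot\bar x)=0$ and $\sum_jv_j\cdot\bar x=0$. Hence $v_j\cdot\bar x=0$ for every $j$.

By group 4, the convex function $f(t)=\sum_j\alpha_j\sigma(t-t_j)$ agrees with $f^0(t)=\sum_j\sigma(t-2j)$ at $t=0,\dots,2m+2$. The function $f^0$ is affine on each interval $[2j,2j+2]$, $0\le j\le m$. A convex function that agrees with an affine one at the ends and the midpoint of an interval agrees with it on the whole interval. So $f=f^0$ on $[0,2m+2]$. Comparing kinks gives $t_j=2j$ and $\alpha_j=1$.

Thus $v_j$ and $w_j^0$ agree on groups 3 and 4. These points affinely span $\R^d$, so $v=w^0$.

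\paragraph{The barrier.} Let $\Pi_X$ be the orthogonal projection of $\R^n$ onto the orthogonal complement of the restrictions of affine functions to $X$. It is continuous in $X$ near the reference dataset, because these restrictions form a space of constant dimension $d+1$. By rigidity and compactness, there is $\epsilon>0$ such that
\begin{equation}\label{eq:gap}
\min_{\|v-w^0\|=\delta}\bigl\|\Pi_X\bigl(g_X(v)-g_X(w^0)\bigr)\bigr\|>\epsilon
\end{equation}
at the reference dataset. By continuity, \eqref{eq:gap} holds on an open neighborhood of it.

Take $X$ in this neighborhood and a path as in the theorem, and put $v_j=a_jw_j$. Suppose that $\|v-w^0\|$ reaches $\delta$, and consider the first time that it does. Up to that time, the first coordinate of each $v_j$ is at least $1-\delta>0$. So $a_j$ never vanishes and remains positive. The outputs are then $g_X(v)$ plus the restriction of the affine function $b+\sum_jD_j\,v_j\cdot\bar x$. By \eqref{eq:gap}, they differ from their initial values by more than $\epsilon$, a contradiction. Hence the first coordinate of every $a_jw_j$ stays positive along the whole path. \qed

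\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

Let $Z$ be the closure of the image of $G$. Semialgebraic images and closures do not raise dimension \cite[Section 2.8]{bcr}, so $\dim Z\le q$.

Let $Y,Y'$ be outputs of ReLU networks of width $m$. The distance to the segment $[Y,Y']$ is a convex loss that vanishes at both. By assumption, for every $\epsilon>0$ the image of $G$ contains a path from $Y$ to $Y'$ within distance $\epsilon$ of this segment. Its nearest-point projection to the segment is continuous, so the path passes within $\epsilon$ of the midpoint. Hence $(Y+Y')/2\in Z$. Every output of a ReLU network of width $2m$ is such a midpoint, and therefore lies in $Z$.

Put $s=\min\{n,2m(d+1)\}$. Order the inputs by a linear functional that takes distinct values on them. Split the first $s$ inputs into at most $2m$ consecutive blocks of size at most $d+1$. To block $j$ assign a filter, with outgoing weight $1$, that is negative on the earlier blocks and positive on block $j$ and the later ones.

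Near these weights, the first $s$ outputs are a linear function of the filters. Its matrix is block triangular, and the diagonal blocks have full row rank by general position. The function is therefore surjective. So the projection of $Z$ to the first $s$ coordinates has nonempty interior, and $q\ge\dim Z\ge s$. \qed

\end{document}
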